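# Quadratic Optimal Control of Q-noise Systems on Networks with Unbounded Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limit theorems for linear quadratic control on large networks usually require a growth bound on the uncontrolled dynamics that is uniform in the network size. Networks with hubs can violate this bound. Here it is removed for undirected networks whose fast unstable modes are uniformly actuated and terminally penalized, the remaining data being strongly convergent. The optimal states and cumulative controls converge in mean square before the terminal time, for all initial states, if and only if the drift operators converge in the strong resolvent sense. When a spectral energy of the limit is finite, the optimal costs then converge exactly when this energy does, and the excess cost is governed by the energy defect. With uniformly positive actuation and running state cost, the states converge uniformly in the horizon, away from the terminal time. For cell averages of a semibounded integrable graphon, the limit dynamics see only the regular part of the graphon, and the singular part becomes an extra cost. Three regimes of power-law random graphs are worked out.

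## 1 Introduction

Many large networks contain hubs whose degrees far exceed the average. The largest eigenvalue of the normalized adjacency matrix can then diverge, and the uncontrolled dynamics may have no limit. The optimally controlled dynamics may still have one, since the controller suppresses the offending modes.

Graphon control of deterministic linear networks was developed by Gao and Caines [6]. Dunyak and Caines [5] added spatially correlated Gaussian disturbances, called Q-noise. Their main result [5, Theorem 3.3] gives convergence in mean of the optimal states on a fixed horizon, when the coefficients converge in operator norm and the initial states and noises converge. Since then, Xu, Gou and Huang [17] have treated social optima with correlated noise and bounded edge weights. Bayraktar, Cao and Jian [2] have studied long horizons for continuum problems with square-integrable kernels. Jiang, Neuman and Tuschmann [11] have proved value convergence for decentralized control on graphs of bounded degree.

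The closest general results belong to the approximation theory of Riccati equations. Gibson [7] and Banks and Kunisch [1] work with strong convergence of the semigroups and their adjoints. This still forces $\sup_N\|e^{tA_N}\|<\infty$, where $A_N$ is the drift. Optimal control of a single ill-posed system has been studied, for instance by Opmeer and Staffans [14], but I know of no earlier convergence criterion that dispenses with this bound.

This article gives such a criterion. Several of its tools are borrowed: the monotonicity identity for forward–backward systems [9], exponential weights from turnpike theory [8], boundary layer corrections [12], and Simon's decomposition of quadratic forms [16]. The main new estimate is a bound on the closed-loop evolution that does not depend on the norm of the drift (Lemma 3.2).

Section 2 gives the assumptions and Section 3 the convergence theorems. Section 4 treats integrable graphons, Section 5 treats random graphs, and Section 6 lists what remains open. The longer proofs are in the appendices.

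### 1.1 Motivation: Networks with Hubs

Let $A_N=f_N\otimes f_N$, where $f_N$ consists of the cell averages of a function $f\in L_1\setminus L_2$. The eigenvalue $\lambda=|f_N|^2$ diverges. A bounded initial state $x_0$ has amplitude $m=\langle f_N,x_0\rangle/|f_N|\to0$ in this mode. With unit weights, the least control energy needed to steer the mode to zero is $2\lambda m^2\to2(\int fx_0)^2$. Thus a mode can disappear from the state and remain in the cost.

### 1.2 Convergence Without a Growth Bound

Theorems 3.4 and 3.5 describe this effect in general, with no commutation assumed between the coefficients. They give necessary and sufficient conditions for the convergence of trajectories and of costs. Their structural hypothesis, (B0) below, concerns only the modes above a fixed growth rate. It is vacuous in the setting of [5], whose theorem is therefore a special case.

## 2 Preliminaries

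### 2.1 Notation

- $H=L_2[0,1]$ has norm $|\cdot|$. The operator norm is $\|\cdot\|$, and the norm of $L_2(0,\tau;H)$ is $\|\cdot\|_2$.
- $E_N$ averages over the $N$ cells of the uniform partition of $[0,1]$. An $N\times N$ matrix acts on the range of $E_N$ and is extended by zero, while local terms are multiples of $I$. With step function data, this identifies an $N$-node problem with a problem on $H$.
- A Q-noise is $w_t=\sum_k\sigma_kW^k_t$, where the $W^k$ are independent Brownian motions and $\sigma\in\ell_2(H)$. Its covariance is $Q=\sum_k\sigma_k\otimes\sigma_k$. As in [5], all problems use the same $W^k$. Operators act on $\ell_2(H)$ componentwise.
- For self-adjoint $A$, put $A^\pm=\max(\pm A,0)$ and $\Pi_j=1_{[-j,j]}(A)$. The *truncations* of $A$ are $\max(-n,\min(A,n))$, for large $n$.
- $\mathcal E(v)=|(A^+)^{1/2}v|^2\in[0,\infty]$, and $|v|_A^2=|v|^2+\mathcal E(v)$.
- $\chi_j:\mathbb R\to[0,1]$ is continuous, equals $1$ on $[-j,j]$, and vanishes outside $[-j-1,j+1]$.

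### 2.2 Q-LQG Problems

A Q-LQG problem consists of the system and cost

$$dx_t=(Ax_t+Bu_t)\,dt+dw_t,\qquad x_0\in H,\tag{1}$$

$$\mathbb E\Big[\int_0^T\big(\langle Mx_t,x_t\rangle+\langle Ru_t,u_t\rangle\big)dt+\langle Fx_T,x_T\rangle\Big].\tag{2}$$

Here $A$ is self-adjoint and possibly unbounded. The operators $B,M,R,F$ are bounded, $M,R,F$ are self-adjoint and nonnegative, and $R$ is invertible. Put $G=BR^{-1}B^*$.

A progressively measurable pair $(x,u)$ is *admissible* if $\mathbb E[\int_0^T(|x|^2+|u|^2)dt+|x_T|^2]<\infty$ and (1) holds after applying each $\Pi_j$. The infimum of (2) is denoted $V$. The *unstable energy* is

$$\Lambda=\mathcal E(x_0)+T\,\mathcal E(\sigma),\tag{3}$$

which for bounded $A$ equals $\langle A^+x_0,x_0\rangle+T\operatorname{trace}(A^+Q)$.

For bounded $A$, the optimal control is $u_t=-R^{-1}B^*S^{T-t}x_t$ [10]. Here $S^\tau\ge0$ is the global solution of

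$$\partial_\tau S^\tau=AS^\tau+S^\tau A-S^\tau GS^\tau+M,\qquad S^0=F.$$

### 2.3 Resolvent Convergence

Write $A_N\xrightarrow{sr}A$ if $(A_N-\mathrm i)^{-1}\to(A-\mathrm i)^{-1}$ strongly. By [15, Section VIII.7], this is equivalent to the following condition, which need only be checked on a core:

$$\text{for each }v\in\operatorname{dom}A\text{ there are }y_N\to v\text{ with }A_Ny_N\to Av.\tag{4}$$

It implies that $\varphi(A_N)\to\varphi(A)$ strongly for bounded continuous $\varphi$. Hence, if $v_N\to v$, the spectral measures of $(A_N,v_N)$ converge weakly to that of $(A,v)$. In particular, $\liminf\mathcal E_N(v_N)\ge\mathcal E(v)$.

### 2.4 Networks

Objects of the $N$th network problem carry an index $N$, and those of the candidate limit carry none. Each $A_N$ is bounded, but no uniform bound is imposed. The assumptions are as follows.

- **(A0)** $B_N,B_N^*,M_N,R_N,F_N$ converge strongly to $B,B^*,M,R,F$, and $\sup_N\|R_N^{-1}\|<\infty$.
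- **(A1)** $x_0^N\to x_0$ in $H$, and $\sigma^N\to\sigma$ in $\ell_2(H)$. The latter is equivalent to $\mathbb E|w_t^N-w_t|^2\to0$.
- **(B0)** There are $\ell\ge1$ and $c>0$ such that every problem, including the limit, satisfies
$$PGP\ge cP,\qquad PFP\ge cP,\qquad\text{where }P=1_{(\ell,\infty)}(A).$$
- **(B1)** Every problem satisfies $G\ge cI$ and $M\ge cI$.

Assumption (B1) is used only for unbounded horizons. By (A0), $G_N\to G$ strongly, and the operators $G_N,M_N,F_N$ have a common norm bound $\kappa\ge c$.

*Remark:* Neither inequality in (B0) can simply be deleted. Take $A_N=N\phi_N\otimes\phi_N$ with $\phi_N=\sqrt N\,1_{[0,1/N]}$, and let $x_0=1$, $\sigma=0$. Then $A_N\xrightarrow{sr}0$. If $B=0$, or if $M=F=0$, the optimal control vanishes and $|x_t^N|\ge e^{Nt}/\sqrt N$.

## 3 Linear Quadratic Control

Auxiliary horizons $\tau$ range over $(0,T]$, or over $(0,\infty)$ when (B1) is assumed. The constants $C$ and $\gamma$ in the lemmas depend only on $\ell,c,\kappa$, and also on $T$ when (B1) is not assumed. The constant $C_\delta$ may depend in addition on $\delta\in(0,1]$. The lemmas hold in any separable real Hilbert space, and they are applied both in $H$ and in $\ell_2(H)$.

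### 3.1 The Hamiltonian System

Consider the deterministic problem

$$\begin{aligned}\dot x&=Ax-Gp+h_1,&x(0)&=v,\\ \dot p&=-Ap-Mx+h_2,&p(\tau)&=Fx(\tau)+z,\end{aligned}\tag{5}$$

with $h_1,h_2\in L_2(0,\tau;H)$ and $z\in H$. A solution is a pair $x\in C([0,\tau];H)$, $p\in L_2(0,\tau;H)$ such that each $(\Pi_jx,\Pi_jp)$ is absolutely continuous and (5) holds after applying $\Pi_j$. Put

$$[x,p]_\beta=\sup_te^{\beta t}|x(t)|+\|e^{\beta t}x\|_2+\|e^{\beta t}p\|_2.$$

**Lemma 3.1.** *Assume (B0) and $\mathcal E(v)<\infty$. Then (5) has a unique solution. There is $\gamma\in(0,\frac12]$ such that, for $\beta\in\{0,\gamma\}$,*

$$[x,p]_\beta\le C\big(|v|_A+\|e^{\beta t}h_1\|_2+\|e^{\beta t}h_2\|_2+e^{\beta\tau}|z|\big).\tag{6}$$

*Proof:* See Appendix A.

The solution with $h_1=h_2=0$ and $z=0$ is called the *free solution* from $v$. For it, define

$$X^\tau(t)v=x(t),\qquad Y^\tau(t)v=\int_0^tp(s)\,ds,$$

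$$J^\tau(v)=\|M^{1/2}x\|_2^2+\|G^{1/2}p\|_2^2+|F^{1/2}x(\tau)|^2.$$

By (6), $J^\tau(v)\le C|v|_A^2$. If $A$ is bounded, then $p(t)=S^{\tau-t}x(t)$ and $J^\tau(v)=\langle S^\tau v,v\rangle$. In that case $X^{\tau-s}(t-s)$ is the closed-loop evolution from time $s$ to time $t$.

The next lemma removes the energy from the bound on the state.

**Lemma 3.2.** *Assume (B0), let $A$ be bounded, and let $\tau\ge\delta$. On $PH$, put $\Gamma=\int_0^\infty e^{-sA}PGPe^{-sA}ds$. Then*

$$e^{\gamma t}|X^\tau(t)v|+|Y^\tau(t)v|\le C_\delta|v|,\tag{7}$$

$$\big|J^\tau(v)^{1/2}-\langle\Gamma^{-1}v,v\rangle^{1/2}\big|\le C_\delta|v|\qquad(v\in PH),\tag{8}$$

$$|S^\tau v|\le C_\delta(|v|+|Av|),\tag{9}$$

$$\Big|A\int_0^tX^\tau(r)v\,dr\Big|\le C_\delta\,t\,(|v|+|Av|)\qquad(t\le\tau-\delta).\tag{10}$$

*Proof:* See Appendix B.

**Lemma 3.3.** *Assume (A0), (B0) and $A_N\xrightarrow{sr}A$, where now the $A_N$ may be unbounded. Let $v_N\to v$ and $\mathcal E_N(v_N)\to\mathcal E(v)<\infty$. Then the free solutions satisfy $[x_N-x,p_N-p]_0\to0$, uniformly in $\tau\ge\delta$.*

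*Proof:* See Appendix C.

Applying Lemma 3.3 to truncations shows that (7) also holds for unbounded $A$. Hence $X^\tau(t)$ and $Y^\tau(t)$ extend to all of $H$, and $X^\tau(\cdot)v$ is continuous. Since $A$ is closed, integration of (5) gives

$$A\int_0^tX^\tau(r)v\,dr=X^\tau(t)v-v+GY^\tau(t)v,\qquad v\in H.\tag{11}$$

The right side converges along the truncations, so (10) extends to unbounded $A$ and $v\in\operatorname{dom}A$.

Moreover, under (A0), (B0) and $A_N\xrightarrow{sr}A$, every sequence $v_N\to v$ satisfies

$$\sup_{\tau\ge\delta}\ \sup_{t\le\tau}|X_N^\tau(t)v_N-X^\tau(t)v|\to0.\tag{12}$$

The same holds for $Y$, with $t$ in a bounded interval. Indeed, Lemma 3.3 applies to $\chi_j(A_N)v\to\chi_j(A)v$. By (7), the remaining error has upper limit at most $C_\delta|v-\chi_j(A)v|$, which vanishes as $j\to\infty$.

### 3.2 Finite Time Horizon

For $t<T$, define

$$\begin{aligned}x_t&=X^T(t)x_0+\int_0^tX^{T-s}(t-s)\,dw_s,\\ U_t&=-R^{-1}B^*\Big(Y^T(t)x_0+\int_0^tY^{T-s}(t-s)\,dw_s\Big).\end{aligned}\tag{13}$$

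For bounded $A$, these are the optimal state and the cumulative optimal control $\int_0^tu_s\,ds$, by the stochastic Fubini theorem. For unbounded $A$, they are the mean-square limits of the corresponding processes for the truncations. Theorem 3.5 shows that they are optimal whenever $\Lambda<\infty$.

**Theorem 3.4 (Trajectory Convergence).** *Assume (A0), (B0) and $\sigma^N\to\sigma$. The following are equivalent.*

1. *$A_N\xrightarrow{sr}A$.*
2. *For every $x_0\in H$, with $x_0^N=E_Nx_0$, and every $t<T$,*
$$\mathbb E|x_t^N-x_t|^2+\mathbb E|U_t^N-U_t|^2\to0.\tag{14}$$

*In that case (14) holds for all data satisfying (A1), uniformly on $[0,T-\delta]$ for each $\delta>0$.*

*Proof:* Assume statement 1. The Itô isometry gives

$$\mathbb E|x_t^N-x_t|^2=|X_N^T(t)x_0^N-X^T(t)x_0|^2+\int_0^t|X_N^{T-s}(t-s)\sigma^N-X^{T-s}(t-s)\sigma|^2ds.\tag{15}$$

For $t\le T-\delta$, all the horizons here are at least $\delta$. Thus (12) gives uniform convergence. The same argument applies to $U$, since $R_N^{-1}B_N^*\to R^{-1}B^*$ strongly.

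Now assume statement 2. Let $\mathcal G$ be the set of limits of sequences $(y_N,A_Ny_N)$. It is a closed subspace of $H\times H$, and hence is weakly closed. Take $x_0=v\in\operatorname{dom}A$. By (11) and (13),

$$A_N\int_0^t\mathbb Ex_r^N\,dr=\mathbb Ex_t^N-E_Nv-B_N\mathbb EU_t^N.$$

By (14) and (7), the integral and the right side converge to their counterparts for the limit. Hence $(y_t,Ay_t)\in\mathcal G$, where $y_t=t^{-1}\int_0^tX^T(r)v\,dr$.

As $t\downarrow0$ we have $y_t\to v$, and $Ay_t$ stays bounded by (10). Therefore $Ay_t\to Av$ weakly, and $(v,Av)\in\mathcal G$. This is (4). $\square$

**Theorem 3.5 (Cost Convergence).** *Assume (A0), (A1), (B0), $A_N\xrightarrow{sr}A$ and $\Lambda<\infty$. Then the limit problem has a unique optimal pair $(x,u)$, and this pair satisfies (13). Moreover, $\liminf\Lambda_N\ge\Lambda$, and*

$$V_N-V=c_N(\Lambda_N-\Lambda)+o(T+\Lambda_N)\tag{16}$$

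*for some $c_N\in[2/\kappa,2/c]$. If $G_N\to gI+K$ in norm, with $g>0$ and $K$ compact, then (16) holds with $c_N=2/g$.*

*The following are equivalent:*

1. *$\Lambda_N\to\Lambda$;*
2. *$V_N\to V$;*
3. *$\sup_{t\le T}\mathbb E|x_t^N-x_t|^2+\mathbb E\int_0^T|u_t^N-u_t|^2dt\to0$.*

*Proof:* See Appendix D.

*Remark:* Suppose that $A_N\le\ell I$ for all $N$ and $A_N\xrightarrow{sr}A$. Then all the projections in (B0) vanish. Also $\Lambda_N\to\Lambda<\infty$, because $\lambda^+$ is bounded on $(-\infty,\ell]$. Statement 3 therefore follows from (A0) and (A1). This covers norm convergence, and so contains [5, Theorem 3.3].

### 3.3 Long-Range Average

**Theorem 3.6.** *Assume (A0), (A1), (B0), (B1) and $A_N\xrightarrow{sr}A$. For every $\delta>0$,*

$$\sup_{T>\delta}\ \sup_{t\le T-\delta}\mathbb E|x_t^N-x_t|^2\to0.$$

*If also $\mathcal E(x_0)+\mathcal E(\sigma)<\infty$, then the averages $\bar V=\lim_{T\to\infty}V/T$ and $\bar V_N$ exist, and*

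$$\bar V_N-\bar V=c_N\big(\mathcal E_N(\sigma^N)-\mathcal E(\sigma)\big)+o\big(1+\mathcal E_N(\sigma^N)\big),$$

*with constants $c_N$ as described in Theorem 3.5.*

*Proof:* By (7) and (12), there are $\epsilon_N\to0$ and $C'$, both independent of $T$, such that (15) is at most

$$\epsilon_N^2+\int_0^\infty\min(\epsilon_N,C'e^{-\gamma r})^2dr.$$

This tends to zero.

By (C.1), $J^\tau(\sigma)$ converges as $\tau\to\infty$. Since $J^T(x_0)$ is bounded, (D.1) gives $\bar V=\lim_\tau J^\tau(\sigma)$, and likewise for $\bar V_N$. The expansion (D.2) is uniform in $\tau\ge1$, so we may let $\tau\to\infty$ in it. $\square$

## 4 Integrable Graphons

This section and the next use the following assumptions.

- **(IG1)** (A0) holds, $G_N,F_N\ge cI$, and $G_N\to gI+K$ in norm, with $g>0$ and $K$ compact.
- **(IG2)** The functions $x_0$ and $\sum_k\sigma_k^2$ are bounded, $x_0^N=E_Nx_0$, and $\sigma_k^N=E_N\sigma_k$.

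Under (IG1), assumption (B0) holds for all drifts. An example is $B=bI$, $R=rI$, $F=I$ with $b\ne0$, for which $g=b^2/r$. Under (IG2), the kernel $Q$ is bounded.

Let $\mathbf A\in L_1([0,1]^2)$ be symmetric, and put $q(v)=\iint\mathbf A\,(v\otimes v)$ for bounded $v$. Call $\mathbf A$ *semibounded* if $q(v)\ge-\omega|v|^2$ for some $\omega\ge0$. Such a kernel need not define an operator on $H$. However,

$$q_r(v)=\inf\{\liminf q(v_n):v_n\in L_\infty,\ v_n\to v\text{ in }H\}$$

is a densely defined, closed, semibounded quadratic form, called the *regular part* of $q$ ([16], [4, Chapters 11–12]). Let $\mathbf A_r$ be its self-adjoint operator. The *singular part* is $q_s=q-q_r\ge0$, defined on $L_\infty$.

**Theorem 4.1.** *Assume (IG1) and (IG2), and let $\mathbf A$ be semibounded. Let $A_N=aI+\mathbf A_N$, where the kernel $\mathbf A_N$ consists of the cell averages of $\mathbf A$. Then (14) holds with $A=aI+\mathbf A_r$, and*

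$$\lim_NV_N=V+\frac2g\Big(q_s(x_0)+T\sum_kq_s(\sigma_k)\Big).$$

*Proof:* We use Mosco's theorem [13, Theorem 2.4.1] for closed nonnegative forms $b_N,b$. It states that the associated operators converge in the strong resolvent sense under two conditions. First, $\liminf b_N(v_N)\ge b(v)$ whenever $v_N\to v$ weakly. Second, each $v$ is the norm limit of a sequence with $\limsup b_N(v_N)\le b(v)$.

Take $b_N(v)=q(E_Nv)+\omega|v|^2$ and $b=q_r+\omega|\cdot|^2$. If $v_N\to v$ weakly, then $E_Nv_N\to v$ weakly and $b_N(v_N)\ge b(E_Nv_N)$. The first condition follows because $b$ is convex and lower semicontinuous. For bounded $v$, the functions $E_Nv$ converge boundedly in measure, so $q(E_Nv)\to q(v)$. The definition of $q_r$ and a diagonal argument give the second condition. Thus $A_N\xrightarrow{sr}A$.

The $A_N$ have a common lower bound, so $A_N^-\to A^-$ strongly. Also,

$$\mathcal E_N(v)=a|v|^2+q(E_Nv)+\langle A_N^-v,v\rangle,\qquad\mathcal E(v)=a|v|^2+q_r(v)+\langle A^-v,v\rangle.$$

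The cell averages of $Q$ converge boundedly in measure, which gives $\sum_kq(E_N\sigma_k)\to\iint\mathbf AQ=\sum_kq(\sigma_k)$. Hence $\Lambda<\infty$ and

$$\Lambda_N-\Lambda\to q_s(x_0)+T\sum_kq_s(\sigma_k).$$

Now apply Theorems 3.4 and 3.5. $\square$

**Corollary 4.2.** *In Theorem 4.1, let $\mathbf A=\mathbf A_0+f\otimes f$, with $\mathbf A_0\in L_2([0,1]^2)$ symmetric and $f\in L_1\setminus L_2$. Then $A=aI+\mathbf A_0$ and $V_N\to V+\Delta_f$, where*

$$\Delta_f=\frac2g\Big[\Big(\int fx_0\Big)^2+T\iint Q\,(f\otimes f)\Big].$$

*Proof:* The functional $v\mapsto\int fv$ on $L_\infty$ is unbounded in the norm of $H$, so its kernel is dense. The form $q$ dominates the continuous form of $\mathbf A_0$ and equals it on this kernel. Hence $\mathbf A_r=\mathbf A_0$ and $q_s(v)=(\int fv)^2$. $\square$

## 5 Random Graph Examples

Let $f(s)=s^{-\alpha}$ with $0<\alpha<1$, and let $f_N$ be the step function with values $f_i=f(i/N)$. Join distinct nodes $i,j$ independently, and independently of the noise, with probability

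$$p_{ij}=\min(1,df_if_j/N),\qquad d=d_N\to\infty.$$

Let $\mathbf A_N$ be the adjacency matrix divided by $d$, and put $A_N=aI+\mathbf A_N$. For $d=N^\theta$ with $0<\theta<1$, this is the power-law model of [3], whose normalized cut-metric limit is a multiple of $f\otimes f$. The case $\alpha\ge\frac12$ corresponds to infinite degree variance. Costs and mean-square errors are taken conditionally on the graph.

**Theorem 5.1.** *Assume (IG1) and (IG2).*

1. *Let $\alpha<\frac12$ and $d=o(N^{1-\alpha})$. Then (14) and $V_N\to V$ hold in probability, with $A=aI+f\otimes f$.*
2. *Let $\alpha\ge\frac12$ and $d=o(N^{1-\alpha})$. Then (14) holds in probability with $A=aI$, the drift of the network without edges. For every $\epsilon>0$, $\mathbb P(V_N\ge V+\Delta_f-\epsilon)\to1$.*
3. *Let $\alpha>\frac12$, $d/N^{1-\alpha}\to\infty$ and $d=o(N)$. Then, almost surely, statement 2 of Theorem 3.4 fails for every self-adjoint $A$.*

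*Proof:* In this proof, $\mathbb E$ refers to the graph. For a deterministic step function $y$, independence within each row gives

$$\mathbb E|\mathbf A_Ny-\mathbb E\mathbf A_Ny|^2\le\frac1{Nd^2}\sum_{i\ne j}p_{ij}y_j^2.\tag{17}$$

Countably many test functions suffice below. The deterministic theorems can therefore be applied along almost surely convergent subsequences of any subsequence.

Suppose first that $d=o(N^{1-\alpha})$. Let $\mathcal C$ be the space of continuous functions vanishing near $0$. Take $y\in\mathcal C$ and $y_N=E_Ny$. For large $N$, we have $p_{ij}=df_if_j/N$ whenever $j$ is in the support of $y_N$. The bound (17) is $O(1/d)$, so

$$\mathbf A_Ny_N-\langle f_N,y_N\rangle f_N\to0\quad\text{in probability}.\tag{18}$$

*Case 1.* Here $f_N\to f$ in $H$, so (18) gives (4). By (IG2) and (17),

$$\mathbb E\big(|\mathbf A_Nx_0^N|^2+|\mathbf A_N\sigma^N|^2\big)=O\big(\mathbb E|\mathbf A_N1|^2\big)=O(1).$$

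Thus eigenvalues above $L$ contribute $O(1/L)$ to $\mathbb E\Lambda_N$. Weak convergence of the spectral measures now gives $\Lambda_N\to\Lambda$ in probability. Apply Theorems 3.4 and 3.5.

*Case 2.* Since $f\notin L_2$, the functions $y\in\mathcal C$ with $\int fy=0$ are dense in $H$. Fix $y^0\in\mathcal C$ with $\int fy^0\ne0$. For each such $y$, subtracting an $o(1)$ multiple of $E_Ny^0$ from $y_N$ makes $\langle f_N,y_N\rangle=0$ and preserves (18). This gives (4) with $A=aI$.

Next, the quantity $\langle\mathbf A_Nx_0^N,x_0^N\rangle+T\langle\mathbf A_N\sigma^N,\sigma^N\rangle$ has variance $O(1/(Nd))$. Its mean tends to $g\Delta_f/2$ by dominated convergence. Use $A_N^+=A_N+A_N^-$ and the lower semicontinuity of the integral of $\lambda^-$ under weak convergence. Along the subsequences, this yields $\liminf(\Lambda_N-\Lambda)\ge g\Delta_f/2$. Apply (16).

*Case 3.* Put $n=N(d/N)^{1/\alpha}$. Then $n\to\infty$, $n=o(N)$, and $p_{ij}=\min(1,(ij/(Nn))^{-\alpha})$. For $\psi\in C_c(0,\infty)$, let $y_N$ have values $(d/n)\psi(j/n)$. Then

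$$|y_N|^2=O\big((d/N)^{2-1/\alpha}\big)\to0,$$

and (17) is $O(1/n)$. Riemann sums show that, in probability,

$$\mathbf A_Ny_N\to z_\psi,\qquad z_\psi(s)=\int_0^\infty\min(1,(su)^{-\alpha})\,\psi(u)\,du.$$

The functions $z_\psi$ are dense. Indeed, if $z$ is orthogonal to all of them, then

$$\int_0^bz(s)\,ds+b^\alpha\int_b^1s^{-\alpha}z(s)\,ds=0,\qquad0<b<1.$$

Differentiation gives $\int_b^1s^{-\alpha}z(s)\,ds=0$, so $z=0$.

Since $(A_N-\mathrm i)y_N\to z_\psi$ and $y_N\to0$, the resolvents tend strongly to zero almost surely along a subsequence. A resolvent is injective, so there is no self-adjoint limit. Theorem 3.4 completes the proof. $\square$

## 6 Future Directions

The proofs use the symmetry of the drift, so directed networks are not covered. When $\Lambda_N\not\to\Lambda$, convergence of the state at $t=T$ is not asserted. In case 2 of Theorem 5.1, only a lower bound on the excess cost is proved, and its exact order remains to be found. Rates of convergence without a growth bound are also not addressed here.

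## Appendix A. Proof of Lemma 3.1

*Step 1: the estimate for $v=0$ and $\beta=0$.* Put $\rho=\|h_1\|_2+\|h_2\|_2+|z|$. Differentiate $\langle\Pi_jp,\Pi_jx\rangle$, in which the terms containing $A$ cancel. Integrating and letting $j\to\infty$ gives

$$\begin{aligned}D^2&:=\|M^{1/2}x\|_2^2+\|G^{1/2}p\|_2^2+|F^{1/2}x(\tau)|^2\\&=\int_0^\tau\big(\langle h_1,p\rangle+\langle h_2,x\rangle\big)dt-\langle z,x(\tau)\rangle\le\rho\,[x,p]_0.\end{aligned}$$

It suffices to show that $[x,p]_0\le C(D+\rho)$. Note that

$$\|h_1-Gp\|_2+\|h_2-Mx\|_2+|Fx(\tau)+z|\le C(D+\rho).$$

Let $P'=I-P$. For $t\ge0$, we have $\|e^{tA}P'\|\le e^{\ell t}$ and $\|e^{-tA}P\|\le e^{-t}$. The variation of constants formulas used below hold after applying each $\Pi_j$, and hence hold in $H$.

Solve for $P'x$ forward from $0$, and for $P'p$ backward from $\tau$. This bounds both by $C(D+\rho)$, uniformly in time. By (B0),

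$$\sqrt c\,|Px(\tau)|\le D+\sqrt\kappa\,|P'x(\tau)|,\qquad\sqrt c\,\|Pp\|_2\le D+\sqrt\kappa\,\|P'p\|_2.$$

Solving for $Px$ backward gives $\sup|Px|\le|Px(\tau)|+\|h_1-Gp\|_2$. This proves the claim for $\tau\le T$.

Under (B1), we have $\|x\|_2+\|p\|_2\le CD$ directly. Write

$$\dot x=(A-\ell-1)x+\big((\ell+1)x+h_1-Gp\big).$$

This gives $\sup|P'x|\le(\ell+1)\|x\|_2+\|h_1-Gp\|_2$. The bound on $Px$ is unchanged, so the constants do not depend on $\tau$.

*Step 2: existence for $v=0$.* For bounded $A$, the substitution $p=S^{\tau-t}x+\tilde p$ decouples (5) into two linear equations.

For general $A$, the truncations satisfy (B0) with the same constants. By Step 1, a subsequence of their solutions $(x_n,p_n,x_n(\tau))$ converges weakly in $L_2\times L_2\times H$ to some $(x,p,y)$. The projected equations, in integrated form, pass to the limit with $y$ as terminal state. Variation of constants, forward for $P'x$ and backward for $Px$, gives a continuous version of $x$. This version has $x(\tau)=y$, since the equality holds under every $\Pi_j$.

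*Step 3: weights.* The pair $e^{\gamma t}(x,p)$ solves (5) with data $e^{\gamma t}(h_1+\gamma x)$, $e^{\gamma t}(h_2+\gamma p)$ and $e^{\gamma\tau}z$. For small $\gamma$, the two new terms are absorbed into the left side of the estimate of Step 1.

*Step 4: general $v$.* Put $\xi(t)=e^{-t(I+A^++A^-)}v$. Then $(x,p)$ solves (5) exactly when $(x-\xi,p)$ solves it with zero initial state and data

$$h_1+(I+2A^+)\xi,\qquad h_2-M\xi,\qquad z+F\xi(\tau).$$

The spectral theorem gives $|\xi(t)|\le e^{-t}|v|$ and $\|e^{t/2}(I+2A^+)\xi\|_2^2\le2|v|_A^2$. Existence and (6) follow. Uniqueness follows from Step 1. $\square$

## Appendix B. Proof of Lemma 3.2

For $v\in P'H$, we have $|v|_A^2\le(1+\ell)|v|^2$, so (7) follows from (6). In Steps 1–3, let $v\in PH$.

*Step 1: the boundary layer.* On $PH$, write $\tilde G=PGP$. Then $A\Gamma+\Gamma A=\tilde G$ and $\Gamma\ge\frac c2A^{-1}$. Put $y=A^{-1}\Gamma^{-1}v$. The key observation is that

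$$\langle v,y\rangle=\langle\Gamma Ay,y\rangle=\tfrac12\langle\tilde Gy,y\rangle\ge\tfrac c2|y|^2,$$

so $|y|\le2|v|/c$. Define $\pi(t)=Ae^{-tA}y$. Then

$$|\pi(t)|\le|y|/t,\qquad\int_0^\infty\langle G\pi,\pi\rangle dt=\langle\Gamma^{-1}v,v\rangle.\tag{B.1}$$

Since $\pi=-\frac d{dt}e^{-tA}y$, integration by parts gives, for any $C^1$ operator function $\Psi$,

$$\Big|\int_0^r\Psi(s)\pi(s)ds\Big|\le\Big(2\sup_{[0,r]}\|\Psi\|+\int_0^r\|\Psi'\|ds\Big)|y|.\tag{B.2}$$

Let $\xi$ solve $\dot\xi=A\xi-G\pi$ with $\xi(0)=v$. The Lyapunov identity and variation of constants give

$$P\xi(t)=\Gamma\pi(t),\qquad P'\xi(t)=-\int_0^te^{(t-s)A}P'G\pi(s)ds.$$

*Step 2: $|\xi(t)|\le C|v|$ for $0<t\le1$.* For $P'\xi$, use (B.1) on $[t/2,t]$. On $[0,t/2]$, use (B.2) together with $\|Ae^{rA}P'\|\le C/r$ for $0<r\le1$.

For $P\xi$, the identity $v=\Gamma Ay$ gives

$$P\xi(t)-e^{-tA}v=\int_0^\infty e^{-sA}\big(\tilde Ge^{-tA}-e^{-tA}\tilde G\big)Ae^{-sA}y\,ds,$$

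where all operators act on $PH$.

For $s\ge t$, replace $e^{-tA}$ by $e^{-tA}-I$, which does not change the commutator. The spectral theorem gives

$$\|(e^{-tA}-I)Ae^{-sA}\|\le\frac t{s^2},\qquad\|e^{-sA}(e^{-tA}-I)\|\le\frac ts,\qquad\|Ae^{-sA}\|\le\frac1s.$$

Hence the range $s\ge t$ contributes at most $2\kappa|y|$.

For $s\le t$, the first term of the commutator contributes at most $\kappa|y|$, because $\|Ae^{-(t+s)A}\|\le1/t$. The second contributes at most $3\kappa|y|$, by (B.2) with $\Psi(s)=e^{-(s+t)A}\tilde G$. This proves the claim.

*Step 3: proof of (7) and (8).* Fix a smooth function $\zeta$ with values in $[0,1]$, equal to $1$ on $[0,\delta/2]$ and to $0$ on $[\delta,\infty)$. Let $(x,p)$ be the free solution from $v$. Then $(x-\zeta\xi,p-\zeta\pi)$ solves (5) with zero boundary data and

$$h_1=-\zeta'\xi,\qquad h_2=-\zeta'\pi-\zeta M\xi.$$

By (6), (B.1) and Step 2,

$$[x-\zeta\xi,p-\zeta\pi]_\gamma\le C_\delta|v|.$$

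Step 2 now bounds $X^\tau(t)v$, and (B.2) with $\Psi=\zeta I$ bounds $Y^\tau(t)v$. This is (7).

We also obtain $\|x\|_2+|x(\tau)|\le C_\delta|v|$. When $p$ is extended by zero, (B.1) shows that $p-\pi$ has norm at most $C_\delta|v|$ in $L_2(0,\infty;H)$. The identity in (B.1) then gives (8).

*Step 4: proof of (9) and (10).* Let $v,v'\in H$. Integrating the costate equation gives

$$S^\tau v'=FX^\tau(\tau)v'+AY^\tau(\tau)v'+M\int_0^\tau X^\tau(r)v'\,dr.$$

By (7), $|\langle S^\tau v',v\rangle|\le C_\delta|v'|(|v|+|Av|)$. Since $S^\tau$ is symmetric, (9) follows.

Put $Z^\tau(t)=A\int_0^tX^\tau(r)dr=X^\tau(t)-I+GY^\tau(t)$. By (7), its norm is at most $C_\delta$ for $\tau\ge\delta$. The backward equation of the closed-loop evolution is

$$X^\tau(r)=I+\int_0^rX^{\tau-s}(r-s)(A-GS^{\tau-s})ds.$$

Integrate over $r\in[0,t]$ and apply $A$ to get

$$Z^\tau(t)v=tAv+\int_0^tZ^{\tau-s}(t-s)(A-GS^{\tau-s})v\,ds.$$

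For $t\le\tau-\delta$, the bound (9) yields (10). $\square$

## Appendix C. Proof of Lemma 3.3

*Step 1: a fixed horizon.* Put $\Theta=\chi_j(A_N)\chi_j(A)$. The operator $\Omega=\Theta A-A_N\Theta$ extends to $H$ with norm at most $2(j+1)$. For fixed $j$, as $N\to\infty$, we have $\Theta\to\chi_j(A)^2$ and $\Omega\to0$ strongly.

The pair $(\Theta x,\Theta p)$ solves the $N$th system (5) with initial state $\Theta v$ and

$$\begin{aligned}h_1&=\Omega x+(G_N\Theta-\Theta G)p,\\ h_2&=-\Omega p+(M_N\Theta-\Theta M)x,\\ z&=(\Theta F-F_N\Theta)x(\tau).\end{aligned}$$

Let $N\to\infty$ and then $j\to\infty$. By dominated convergence, $\|h_1\|_2+\|h_2\|_2+|z|\to0$. Also $[\Theta x-x,\Theta p-p]_0\to0$, where the supremum is handled by compactness of $x([0,\tau])$.

For the initial state, expand

$$\mathcal E_N(v_N-\Theta v)=\mathcal E_N(v_N)-2\langle v_N,A_N^+\Theta v\rangle+\langle A_N^+\Theta v,\Theta v\rangle.$$

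As $N\to\infty$, this tends to $\mathcal E(v-\chi_j(A)^2v)$, which vanishes as $j\to\infty$. Hence $|v_N-\Theta v|_{A_N}\to0$ in the iterated limit. Applying (6) to $(x_N-\Theta x,p_N-\Theta p)$ proves the claim for fixed $\tau$.

*Step 2: bounded horizons.* Suppose that $\tau_N\to\tau>0$ along a subsequence, and put $\theta_N=\tau_N/\tau$. Rescaling time converts the horizon $\tau_N$ into $\tau$ and multiplies $A,G,M$ by $\theta_N$. For large $N$, the rescaled network system and the rescaled limit system both satisfy (B0) with constants $2\ell$ and $c/2$. Both converge to the original limit system, so Step 1 applies to each. The difference of their solutions therefore tends to zero. This proves uniformity on compact sets of horizons.

*Step 3: long horizons under (B1).* Let $(x^0,p^0)$ be the free solution with horizon $\tau_0+1$. Let $\zeta$ equal $1$ on $[0,\tau_0]$, decrease linearly to $0$ at $\tau_0+1$, and vanish afterwards. For $\tau\ge\tau_0+1$, the pair $\zeta(x^0,p^0)$ solves (5) with $h_1=\zeta'x^0$, $h_2=\zeta'p^0$ and $z=0$. Use (6) with $\beta=\gamma$ to bound these terms, and then use it with $\beta=0$. This gives

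$$[x-\zeta x^0,p-\zeta p^0]_0\le Ce^{-\gamma\tau_0}|v|_A.\tag{C.1}$$

The same bound holds for the $N$th system. Apply Step 1 at the horizon $\tau_0+1$, and then let $\tau_0\to\infty$. $\square$

## Appendix D. Proof of Theorem 3.5

*Step 1: statement 1 implies statement 3.* Since $\Lambda<\infty$, free solutions from $x_0$ and $\sigma$ exist for all horizons. By (6), formula (13) defines $x_t$ up to $t=T$. Define $p_t$ by the same formula, with the costates of these free solutions in place of their states. Put $u_t=-R^{-1}B^*p_t$. The kernels can be taken jointly measurable, as limits of those for the truncations. By the stochastic Fubini theorem, $U_t=\int_0^tu_s\,ds$.

By Section 2.3, each of the two terms in (3) is lower semicontinuous along the sequence. Thus $\liminf\Lambda_N\ge\Lambda$, and $\Lambda_N\to\Lambda$ forces both terms to converge.

Let $\varepsilon_N^\tau(\cdot)$ denote the distance between free solutions that appears in Lemma 3.3. The Itô isometry gives

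$$\sup_{t\le T}\mathbb E|x_t^N-x_t|^2+\mathbb E\int_0^T|p_t^N-p_t|^2dt\le\varepsilon_N^T(x_0)^2+\int_0^T\varepsilon_N^\tau(\sigma)^2d\tau.$$

If $\Lambda_N\to\Lambda$, the right side tends to zero by Lemma 3.3, (6) and dominated convergence. Assumption (A0) then gives statement 3 for the pair $(x,u)$.

*Step 2: optimality.* Apply Step 1 to the truncations. Their optimal processes $(x^n,p^n,u^n)$ converge to $(x,p,u)$, so $(x,u)$ is admissible.

Let $(\tilde x,\tilde u)$ be the difference of two admissible pairs. Then $\Pi_j\tilde x$ starts from zero and satisfies $\frac d{dt}\Pi_j\tilde x=A\Pi_j\tilde x+\Pi_jB\tilde u$. For $n>j$, the Riccati equation gives

$$d\Pi_jp^n=-(A\Pi_jp^n+\Pi_jMx^n)dt+\Pi_jS_n^{T-t}dw_t,\qquad p_T^n=Fx_T^n.$$

Itô's product rule yields

$$\mathbb E\langle Fx_T^n,\Pi_j\tilde x_T\rangle=\mathbb E\int_0^T\big(\langle p^n,\Pi_jB\tilde u\rangle-\langle Mx^n,\Pi_j\tilde x\rangle\big)dt.$$

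Let $n\to\infty$ and then $j\to\infty$. Since $B^*p=-Ru$, the first variation of (2) at $(x,u)$ vanishes. The cost is convex, and strictly convex in $u$. Moreover, $\tilde u=0$ forces $\Pi_j\tilde x=0$ for every $j$. Hence $(x,u)$ is the unique optimal pair. The Itô isometry and Fubini's theorem give

$$V=J^T(x_0)+\int_0^TJ^\tau(\sigma)\,d\tau.\tag{D.1}$$

*Step 3: separating the escaping modes.* Let $v_N\to v$ with $\mathcal E(v)<\infty$. If $L$ is not an atom of the spectral measure of $v$, the energy of $1_{(-\infty,L]}(A_N)v_N$ converges to that of $1_{(-\infty,L]}(A)v$. A diagonal argument therefore gives $\ell\le L_N\to\infty$ such that, with

$$\hat P_N=1_{(L_N,\infty)}(A_N),\qquad v_N''=\hat P_Nv_N,\qquad v_N'=v_N-v_N'',$$

we have $\mathcal E_N(v_N')\to\mathcal E(v)$. Weakly convergent measures are tight, so $\hat P_N\to0$ strongly. Hence

$$v_N''\to0,\qquad\mathcal E_N(v_N'')=\mathcal E_N(v_N)-\mathcal E(v)+o(1).$$

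Expand $J_N^\tau(v_N'+v_N'')$ into three terms. All the following estimates are uniform in $\tau\ge\delta$.

First, $J_N^\tau(v_N')\to J^\tau(v)$ by Lemma 3.3.

Second, put $r_{N,j}=v_N'-1_{[-j,j]}(A_N)v_N'$. By (9), (6) and the Cauchy–Schwarz inequality,

$$|\langle S_N^\tau v_N',v_N''\rangle|\le C_\delta(1+j)|v_N||v_N''|+C|r_{N,j}|_{A_N}|v_N''|_{A_N}.$$

The spectral measures of $v_N'$ converge weakly, and their integrals of $1+\lambda^+$ converge to the limiting integral. Thus $\lim_j\limsup_N|r_{N,j}|_{A_N}=0$, and the cross term is $o(1+\mathcal E_N(v_N))$.

Third, on $P_NH$ put $\Xi_N=A_N^{1/2}\Gamma_NA_N^{1/2}$ and $z_N=A_N^{1/2}v_N''$. For $z\in P_NH$, the spectral theorem gives

$$\int_0^\infty|A_N^{1/2}e^{-sA_N}z|^2ds=\tfrac12|z|^2.$$

Hence $\frac c2I\le\Xi_N\le\frac\kappa2I$, and

$$\langle\Gamma_N^{-1}v_N'',v_N''\rangle=\langle\Xi_N^{-1}z_N,z_N\rangle=c_N'\,\mathcal E_N(v_N'')$$

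for some $c_N'\in[2/\kappa,2/c]$ that does not depend on $\tau$ or $\delta$. Using (8) for this third term, we obtain

$$J_N^\tau(v_N)-J^\tau(v)=c_N'\,\mathcal E_N(v_N'')+o\big(1+\mathcal E_N(v_N)\big).\tag{D.2}$$

Suppose that $G_N\to gI+K$ in norm. The integral identity above and the Cauchy–Schwarz inequality give

$$|(\Xi_N-\tfrac g2)z_N|\le\tfrac12\|(G_N-gI)\hat P_N\|\,|z_N|.$$

The operator norm on the right tends to zero, since $K$ is compact and self-adjoint and $\hat P_N\to0$ strongly. Thus $|\Xi_N^{-1}z_N-\frac2gz_N|=o(|z_N|)$, and (D.2) holds with $c_N'=2/g$.

*Step 4: conclusion.* Apply (D.2) to $x_0^N$ and to $\sigma^N$, and insert the results into (D.1). By (6), the horizons $\tau<\delta$ contribute an error $O(\delta(1+\mathcal E_N(\sigma^N)))$, and $\delta$ is arbitrary. This proves (16), with $c_N$ a weighted mean of the two constants $c_N'$.

Statement 3 implies statement 2 by (A0). If statement 2 holds, then (16) gives $\Lambda_N-\Lambda=o(T+\Lambda_N)$. So $\Lambda_N$ is bounded and converges to $\Lambda$, which is statement 1. $\square$
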